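# Sharp Relaxation Gaps for Peak Value-at-Risk Estimation using Occupation Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the occupation-measure bounds of Miller, Tacchi, Sznaier and Jasour can lie above the peak Value-at-Risk (VaR) of a switched Stochastic Differential Equation (SDE). The peak VaR is taken over deterministic times and switching signals, whereas the convex programs let both react to the noise. Consider $n$ states, noise intensity $\sigma$ and risk level $\epsilon=e^{-\ell}$, with the boundary of the state set out of reach at that level. The Expected Shortfall (ES) Linear Program (LP) is shown to be at most the true peak VaR at level $\epsilon/\ell^{(n+1)/2}$, up to a lower-order term. Its gap is therefore $O(\sigma\log\ell/\sqrt\ell)$. Without switching, the exponent $(n+1)/2$ drops to $1$ in every dimension. Both exponents are optimal. No ellipticity, controllability or uniqueness of the most likely path is assumed.

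## 1 Introduction

A safety specification often limits a quantile of a state function $p(x)$ at every instant. An operator may require, for example, that the current in a power converter exceed its rating with probability below $10^{-6}$ at any given time, whatever the switching schedule. The threshold for such a rating is the peak $\epsilon$-VaR. Miller, Tacchi, Sznaier and Jasour [1] call its estimation the chance-peak problem. They bound its value $P^*(\epsilon)$ by a tail-bound cone program and by an ES LP with value $p_c^*(\epsilon)$.

The LP bound is safe, but it overshoots for three reasons. It replaces VaR by ES, its stopping time may watch the trajectory [2], and so may its switching law. In particular, the no-gap statement [1, Theorem 5.5] fails if it is read with deterministic times (Section 7.2).

We ask how much these three relaxations cost together when $\epsilon$ is small. With $\ell=\log(1/\epsilon)$, and up to lower-order terms, the answer is
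$$P^*(\epsilon)\le p_c^*(\epsilon)\le P^*(\epsilon/\ell^{\theta}),\qquad \theta=\begin{cases}(n+1)/2&\text{with switching,}\\ 1&\text{without switching.}\end{cases}$$

Related work on these programs addresses other errors. The rates in [4] compare semidefinite truncations with an infinite-dimensional LP. The time-windowed programs of [3] store the terminal time as an extra constant state, but a switching signal is not a finite-dimensional parameter.

Large deviation theory identifies the exponential order of rare events [5], including for controlled diffusions [6, 7]. That precision cannot see a power of $\ell$. Exact prefactors are known for a single system with nondegenerate minimizers [8] and for Gaussian processes [9, 10]. A logarithmic correction proportional to the dimension was found for vanishing viscosity limits by Chaintron and Daudin [11]; see also [12, 13]. In probabilistic terms, their quadratic case concerns exponential moments of Brownian motion.

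The closest technique is the method of mixtures for self-normalized martingales [14, 15], which gives bounds like Theorem 4.3 for linear systems with additive noise. We extend that method to track a whole path, and combine it with Föllmer's drift [16] to treat nonlinear systems.

The contributions of this paper are:

- A bound on the gap of the switched ES LP, with optimal order and optimal leading constant
- An optimal dimension-free exponent for systems without switching
- A non-asymptotic large deviation upper bound with a sharp prefactor, uniform over target sets, stopping times and adapted switching laws
- An example in which anticipating the noise causes a gap of strictly larger order

The results differ from earlier work in two ways:

- They compare the LP with the original quantile problem (vs. [1, 4])
- They resolve the prefactor for degenerate nonlinear systems, uniformly in $\sigma$ and $\epsilon$ (vs. [5–8])

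Section 2 reviews notation and occupation measures. Section 3 states the problem and assumptions. Section 4 compares the noise with finite-energy inputs. Sections 5 and 6 treat the ES and tail-bound programs. Section 7 proves sharpness by examples, and Section 8 concludes. Appendices A and B prove two technical lemmas.

## 2 Preliminaries

### 2.1 Notation

The Euclidean and Frobenius norms are written $|\cdot|$. The norm and inner product of $L^2([0,T])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The bracket also pairs functions with measures, and $\mathcal M_+$ denotes nonnegative Borel measures.

The constants $C,c>0$ may change from line to line. They depend on the system data and on stated parameters, but never on $\sigma$, $\epsilon$, the switching or the stopping time.

### 2.2 Value-at-Risk

For a bounded random variable $V$, set $\mathrm{VaR}_\epsilon(V)=\sup\{a:\mathbb P(V\ge a)\ge\epsilon\}$. Then
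$$\mathbb P(V>\mathrm{VaR}_\epsilon(V))\le\epsilon\le\mathbb P(V\ge \mathrm{VaR}_\epsilon(V)),\qquad \mathbb E(V-\lambda)_+=\int_0^1(\mathrm{VaR}_\delta(V)-\lambda)_+\,d\delta. \tag{1}$$
The ES at level $\epsilon$ is the average of $\mathrm{VaR}_\delta(V)$ over $\delta\in(0,\epsilon)$.

### 2.3 Switched Processes and Occupation Measures

Let $W$ be a finite-dimensional Wiener process and let $\sigma\in(0,1]$. We study
$$dx=f_{S(t)}(t,x)\,dt+\sigma g_{S(t)}(t,x)\,dW,\qquad x(0)=x_0\in\mathbb R^n, \tag{2}$$
with modes $S(t)\in1..N$. The functions $f_j$, $g_j$ and $p$ are smooth and bounded together with their derivatives. We set $\beta=0$ if no $g_j$ depends on $x$, and $\beta=1$ otherwise.

A *signal* is a deterministic measurable $S$. A *strategy* $(S,\tau)$ consists of a progressively measurable $S$ and a stopping time $\tau\le T$, both for the augmented filtration of $W$.

Let $\mathcal L_j=\partial_t+f_j\cdot\nabla_x+\frac{\sigma^2}{2}\mathrm{Tr}(g_jg_j^\top\nabla^2_{xx})$. Let $X$ be a compact set, and let $\tau_X$ be the first contact time with $\partial X$. The programs of [1] constrain $\mu_\tau,\mu_j\in\mathcal M_+([0,T]\times X)$ by
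$$\langle v,\mu_\tau\rangle=v(0,x_0)+\sum_j\langle\mathcal L_jv,\mu_j\rangle\qquad\forall v\in C^{1,2}. \tag{3}$$
By Dynkin's formula, every strategy with $\tau\le\tau_X$ gives a solution in which $\mu_\tau$ is the law of $(\tau,x(\tau))$. We need only the following weak converse.

**Lemma 2.1.** *If (3) holds and $\varphi(x)$ is bounded and Lipschitz, then $\langle\varphi,\mu_\tau\rangle\le\sup_{(S,\tau)}\mathbb E\varphi(x(\tau))$, where the supremum is over all strategies.*

*Proof.* See Appendix A. ∎

The *response* $y^{S,h}$ to an input $h\in L^2$ is the solution of
$$\dot y=f_S(t,y)+g_S(t,y)h,\qquad y(0)=x_0 .$$
By Gronwall's inequality, $h\mapsto y^{S,h}$ is Lipschitz from bounded subsets of $L^2$ to the uniform norm, uniformly in $S$. The same inequality bounds $\sup_t|x-y^{S,0}|$ by $C\sigma\sup_t|\int_0^tg_S\,dW|$. The exponential martingale inequality then gives, for every strategy and every $\ell\ge1$,
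$$\mathbb P\Big(\sup_t|x-y^{S,0}|>C_1\sigma\sqrt\ell\Big)\le e^{-2\ell}. \tag{4}$$

## 3 Relaxation-Gap Problem Statement

### 3.1 Assumptions

The following assumptions hold throughout.

- **A1** The set $X$ is compact, and $f_j,g_j,p$ agree with polynomials near $[0,T]\times X$.
- **A2** Risk is evaluated on trajectories stopped at $\tau_X$.
- **A3** For some $r_0>0$, all responses with $\|h\|\le r_0$ stay in one compact subset of the interior of $X$.

Any polynomial system fits Section 2.3 after a smooth cutoff, which changes neither of the values below. Additive noise is cut off in $t$ only. The symbol $x(t)$ always denotes the unstopped solution of (2).

By Lipschitz continuity, A3 also holds for some $r_1>r_0$, which we fix. We write $\ell=\log(1/\epsilon)$ and call $(\sigma,\epsilon)$ *admissible* if
$$\ell\ge\ell_0,\qquad\sigma\sqrt{2\ell}\le r_0,$$
where $\ell_0$ is a large constant depending on the system. The second condition says that $X$ is large enough for the chosen risk level. It allows a fixed $\epsilon$ with $\sigma\to0$, the large deviation scale $\ell\asymp\sigma^{-2}$, and everything between.

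### 3.2 VaR Problem and ES Program

**Problem 3.1.** Bound the difference between the chance-peak value
$$P^*(\epsilon)=\sup_{\text{signals }S,\ t\in[0,T]}\mathrm{VaR}_\epsilon\big(p(x(t\wedge\tau_X))\big)$$
and the value of the ES LP of [1, Sections 5.3 and 7.1],
$$p_c^*(\epsilon)=\sup\big\{\langle\mathrm{id}_{\mathbb R},\nu\rangle:\ (3),\ \ \epsilon\nu+\hat\nu=p_\#\mu_\tau,\ \ \langle1,\nu\rangle=1,\ \ \nu,\hat\nu\in\mathcal M_+(\mathbb R)\big\}.$$

Given a strategy with $\tau\le\tau_X$, take $\nu$ to be the law of $p(x(\tau))$ conditioned on being at least its VaR. This shows
$$p_c^*(\epsilon)\ge\mathrm{VaR}_\epsilon(p(x(\tau))),\qquad\text{and hence}\qquad p_c^*(\epsilon)\ge P^*(\epsilon). \tag{5}$$

Both values will be compared with the deterministic peak
$$R(r)=\sup\{p(y^{S,h}(t)):\ S\text{ a signal},\ t\le T,\ \|h\|\le r\}.$$
The function $R$ is nondecreasing, and rescaling $h$ shows that it is locally Lipschitz. Let $K$ be its Lipschitz constant on $[0,r_1]$. Remainders are measured by
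$$\eta=\frac{\sigma}{\sqrt\ell}+\beta\sigma^2\sqrt{\log\ell}.$$
For admissible pairs, $\eta\le C\sigma\sqrt{\log\ell/\ell}$. This is of lower order than $\sigma\log\ell/\sqrt\ell$.

## 4 Finite-Energy Bounds

This section shows that an adapted strategy is worth at most an input of energy about $\sigma^2(2\ell+n\log\ell)$. A well-chosen signal is worth at least an input of energy about $\sigma^2(2\ell-\log\ell)$.

### 4.1 Linearization

Let $B$ be a Wiener process, and let $S,h$ be progressively measurable with $\|h\|\le r$. Put $b=f_S+g_Sh$ and $y=y^{S,h}$. Let $\tilde x$ solve $d\tilde x=b\,dt+\sigma g_S\,dB$ from $x_0$. Define
$$\dot\Phi=D_xb(t,y)\Phi,\quad\Phi(0)=I,\qquad G=\Phi^{-1}g_S(t,y),$$
$$Y(t)=\Phi(t)\int_0^tG\,dB,\qquad Y^k(t)=\Phi(t)\int_0^tGk\,ds .$$
Since $\int_0^T|D_xb|\,dt\le C$, the matrices $\Phi$, $\Phi^{-1}$ and $G$ are bounded.

**Lemma 4.1.** *The following hold with constants depending on $r$.*

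*(a) $\mathbb E\sup_t|\tilde x-y-\sigma Y|^2\le C\sigma^4$.*

*(b) For each outcome and each $k\in L^2$ with $\sigma\|k\|\le r$,*
$$\sup_t|y^{S,h+\sigma k}-y-\sigma Y^k|\le C\sigma^2\|Y^k\|\big(\|Y^k\|+\beta\|k\|\big).$$

*(c) Let $e\in L^2$ be a deterministic unit vector. Define $\tilde x^s$ like $\tilde x$, with $h+\sigma se$ in place of $h$. For $|s|\le1$,*
$$\mathbb E\big|p(\tilde x^s(t))-p(\tilde x(t))-\sigma s\,\nabla p(y(t))\cdot Y^e(t)\big|\le C\sigma^2|s|.$$

*Proof.* See Appendix B. ∎

### 4.2 Replacing the Noise by an Input

The next lemma imitates a martingale accurately at the final time and roughly along the whole path. Only the final accuracy costs a logarithm. The input may depend on the whole outcome.

**Lemma 4.2.** *Let $B$ be a Wiener process. Let $H$ be a progressively measurable matrix with $d$ rows and $\int_0^T|H|^2dt\le\Gamma$. Put $M(t)=\int_0^tH\,dB$ and $\omega=2+\Gamma T/2$. For each $\kappa\in(0,1]$ there is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, almost surely, some $u\in L^2$ satisfies*
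$$\Big|\int_0^THu\,dt-M(T)\Big|\le\kappa,\qquad\Big\|\int_0^{\cdot}Hu\,dt-M\Big\|\le\omega, \tag{6}$$
$$\tfrac12\|u\|^2\le d\log(1/\kappa)+\log Z+C(d,\Gamma,T).$$

*Proof.* For $z=(a,\phi)\in\mathbb R^d\times L^2([0,T];\mathbb R^d)$, set
$$\theta_z(t)=a+\int_t^T\phi\,ds,\qquad\Psi(z)=a\cdot M(T)+\langle\phi,M\rangle-\tfrac12\|H^\top\theta_z\|^2 .$$
For fixed $z$, integration by parts identifies the linear part of $\Psi$ with $\int_0^T\theta_z\cdot dM$. Hence $\mathbb Ee^{\Psi(z)}\le1$.

Fix an orthonormal basis $(e_j)$ of $L^2$. For integers $i,J\ge1$, let $\pi_{i,J}$ be the law of the following independent pair. The vector $a$ has density proportional to $e^{-\kappa|a|}$. The function $\phi$ is $\sqrt i\sum_{j\le J}\xi_je_j$, with independent standard normal $\xi_j$. Define
$$Z_J=\sum_{i\ge1}2^{-i}\int e^{\Psi}d\pi_{i,J},\qquad Z=\liminf_{J\to\infty}Z_J .$$
Tonelli's theorem and Fatou's lemma give $\mathbb EZ\le1$.

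Fix an outcome with $Z<\infty$, and a point $z_0=(a_0,\phi_0)$ with $\phi_0\in\mathrm{span}(e_1,\dots,e_J)$. Let $\pi'$ make $a$ uniform on the unit ball about $a_0$, and translate the Gaussian factor of $\pi_{i,J}$ by $\phi_0$. The relative entropy satisfies
$$\mathrm{KL}(\pi'\,|\,\pi_{i,J})\le d\log(1/\kappa)+\kappa|a_0|+\frac{\|\phi_0\|^2}{2i}+C .$$
Under $\pi'$, the point $z$ has mean $z_0$. By Bessel's inequality, $\theta_z(t)$ has covariance at most $(1+iT)I$. Since $\Psi$ is quadratic, this fact and Jensen's inequality give
$$\Psi(z_0)-\tfrac12\Gamma(1+iT)\le\int\Psi\,d\pi'\le\mathrm{KL}(\pi'\,|\,\pi_{i,J})+\log(2^iZ_J).$$
Choose $i=\lfloor\|\phi_0\|\rfloor+1$, let $J\to\infty$, and use the density of such points $z_0$. We obtain
$$\sup_z\{\Psi(z)-\kappa|a|-\omega\|\phi\|\}\le d\log(1/\kappa)+\log Z+C .$$

The adjoint of $z\mapsto H^\top\theta_z$ is $u\mapsto(\int_0^THu,\int_0^\cdot Hu)$. All terms in the supremum are continuous. By Fenchel–Rockafellar duality, the supremum equals the minimum of $\frac12\|u\|^2$ subject to (6), and this minimum is attained. ∎

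### 4.3 Adapted Strategies

**Theorem 4.3.** *Let $r>0$, $\ell\ge3$ and $\sigma\sqrt\ell\le r$. Suppose that a strategy and a Borel set $A\subseteq\mathbb R^n$ satisfy $\mathbb P(x(\tau)\in A)\ge e^{-\ell}$. Then there are a signal $S'$, a time $t\le T$ and an input $h'$ with*
$$\|h'\|^2\le\sigma^2(2\ell+n\log\ell+C),\qquad\mathrm{dist}(y^{S',h'}(t),A)\le C\eta .$$
*The constant $C$ depends on $r$ but not on $A$.*

*Proof.* *Change of measure:* Let $E=\{x(\tau)\in A\}$, and define
$$\frac{d\mathbb Q}{d\mathbb P}=e^\Lambda=\frac{1_E+e^{-\ell}}{\mathbb P(E)+e^{-\ell}} .$$
Then $\mathbb Q(E)\ge1/2$ and $\Lambda\le\ell$, and $\Lambda$ is bounded. Martingale representation and Girsanov's theorem provide a drift $v$ such that $B=W-\int_0^\cdot v\,dt$ is a $\mathbb Q$-Wiener process and
$$\Lambda=\int_0^Tv\cdot dB+\tfrac12\|v\|^2,\qquad\mathbb E_{\mathbb Q}\|v\|^2=2\mathbb E_{\mathbb Q}\Lambda\le2\ell . \tag{7}$$
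We will discard four events, each of $\mathbb Q$-probability at most $1/20$.

Let $\bar v$ equal $v$ until $\int_0^t|v|^2$ reaches $40\ell$, and zero afterwards. The first discarded event is $\{\|v\|^2\ge40\ell\}$. Apply Section 4.1 under $\mathbb Q$ with $h=\sigma\bar v$. Outside the discarded event, $\bar v=v$ and $\tilde x=x$. By Doob's inequality and Lemma 4.1(a), discarding a second event ensures
$$\sup_t\Big|\int_0^tG\,dB\Big|\le C,\qquad\sup_t|x-y-\sigma Y|\le C\sigma^2 . \tag{8}$$

*An input with low energy:* Put $G^\tau=G1_{[0,\tau]}$ and $\kappa=\ell^{-1/2}$. Take a constant $\Gamma\ge\int_0^T|G|^2dt+40$. Let $\mathcal K$ be the random closed convex set of inputs satisfying (6) with $H=G^\tau$ and $M=\int_0^\cdot G^\tau dW$.

Apply Lemma 4.2 under $\mathbb P$. Its variable $Z$ satisfies $\mathbb E_{\mathbb Q}Z\le e^\ell$. Outside a third event, the element $u_1$ of least norm in $\mathcal K$ therefore obeys
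$$\|u_1\|^2\le\Theta:=2\ell+n\log\ell+C .$$

*An input close to the drift:* Apply Lemma 4.2 again, now under $\mathbb Q$ with the process $B$. Take $H$ to be $G^\tau$ with the extra row $\bar v^\top/\sqrt\ell$. Outside a fourth event, this yields $k_0$ with
$$\|k_0\|^2\le C\log\ell,\qquad\Big|\langle v,k_0\rangle-\int_0^Tv\cdot dB\Big|\le1,\qquad u_0:=v+k_0\in\mathcal K .$$
The last property holds because $u_0\,dt-dW=k_0\,dt-dB$. By (7),
$$\|u_0\|^2\le2\Lambda+2+\|k_0\|^2\le\Theta+C\log\ell .$$

*An input with both properties:* Let $u$ be the point of the segment $[u_0,u_1]$ nearest to $u_0$ that satisfies $\|u\|^2\le\Theta$. Minimality of $u_1$ gives $\langle u_1,u_0-u_1\rangle\ge0$, and thus $\langle u,u_0-u\rangle\ge0$. If $u\ne u_0$, then $\|u\|^2=\Theta$ and
$$\|u_0-u\|^2\le\|u_0\|^2-\|u\|^2\le C\log\ell .$$
In either case $u\in\mathcal K$, and $k=(u-v)1_{[0,\tau]}$ satisfies $\|k\|^2\le C\log\ell$.

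*The response:* Membership in $\mathcal K$ and (8) give $\|Y^k\|\le C$ and $|Y^k(\tau)-Y(\tau)|\le C\kappa$. The inputs $\sigma u$ and $h+\sigma k$ agree on $[0,\tau]$, and $\sigma\|k\|\le C$. Lemma 4.1(b) and (8) now yield
$$|y^{S,\sigma u}(\tau)-x(\tau)|\le C\sigma\kappa+C\sigma^2\big(1+\beta\sqrt{\log\ell}\big)\le C\eta .$$
Since $4/20<1/2$, some outcome in $E$ has not been discarded. Take $(S',t,h')$ to be the value of $(S,\tau,\sigma u)$ at that outcome. ∎

**Corollary 4.4.** *There is $c>0$ such that $\mathbb P(\tau_X\le T)<\epsilon^{1+c}$ for every admissible pair and every adapted switching law.*

*Proof.* Choose $c$ with $(1+c)r_0^2<r_1^2$. If the claim fails, apply Theorem 4.3 with $A=\partial X$, $\tau=\tau_X\wedge T$, and $(1+c)\ell$ in place of $\ell$. For large $\ell_0$, this gives an input with $\|h'\|\le r_1$ whose response comes within $C\eta$ of $\partial X$. That contradicts A3, because $\eta\to0$ uniformly as $\ell_0\to\infty$. ∎

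### 4.4 Deterministic Signals

**Theorem 4.5.** *If $\ell\ge\ell_0$ and $\sigma\sqrt{2\ell}\le r_1$, then*
$$P^*(\epsilon)\ge R\big(\sigma\sqrt{2\ell-\log\ell}\big)-C\sigma/\sqrt\ell .$$

*Proof.* Let $\rho^2=2\ell-\log\ell-C_0$, with $C_0$ chosen at the end. Pick a signal $S$ and a time $t$ such that $F(h)=p(y^{S,h}(t))$ comes within $\sigma^2$ of $R(\sigma\rho)$ on the ball $\|h\|\le\sigma\rho$. The response equation is affine in $h$, so $F$ is weakly continuous on this ball and has a maximizer $h$.

Apply Section 4.1 with this $h$ and $B=W$. Lemma 4.1(b) shows that $\langle\nabla F(h),k\rangle=\nabla p(y(t))\cdot Y^k(t)$. By optimality, there are a unit vector $e$ and a number $a\ge0$ with $h=\|h\|e$ and $\nabla F(h)=ae$. Set
$$\zeta=\int_0^Te\cdot dW,\qquad V(W)=|p(\tilde x(t))-F(h)-\sigma a\zeta| .$$
Lemma 4.1(a) and Taylor's formula give $\mathbb EV\le C\sigma^2$.

We need this bound conditionally on $\zeta$. Write $\hat e=\int_0^\cdot e\,dt$. Translating $W$ by $s\hat e$ turns $\tilde x$ into $\tilde x^s$ and $\zeta$ into $\zeta+s$. Lemma 4.1(c) therefore gives
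$$\mathbb E|V(W+s\hat e)-V(W)|\le C\sigma^2|s| .$$
The process $W-\zeta\hat e$ is independent of the standard normal variable $\zeta$. Hence $\psi(z)=\mathbb E[V\mid\zeta=z]$ satisfies
$$\int_{-2}^2\psi\,dz\le C\sigma^2,\qquad\int_{-2}^2|\psi(z+s)-\psi(z)|\,dz\le C\sigma^2|s| .$$
The second inequality bounds the essential variation of $\psi$ on $(-2,2)$ by $C\sigma^2$. Thus $\psi\le C\sigma^2$ almost everywhere on $[0,1]$.

By Markov's inequality, the event $\{0\le\zeta\le1/\rho,\ V\le2C\sigma^2\}$ has probability at least $c/\rho$. By A3 and Lemma 4.1(a), $\tilde x$ touches $\partial X$ with probability at most $C\sigma^2\le C/\rho^2$. For large $\ell_0$, removing these outcomes leaves probability at least $c/(2\rho)$.

On the remaining event, $p(\tilde x(t))\ge R(\sigma\rho)-C\sigma^2$. The Cameron–Martin weight that converts the law of $\tilde x$ into that of $x$ is $\exp(-\|h\|\zeta/\sigma-\|h\|^2/2\sigma^2)$. On the same event it is at least $\exp(-1-\rho^2/2)$. Therefore
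$$\mathbb P\big(\tau_X>T,\ p(x(t))\ge R(\sigma\rho)-C\sigma^2\big)\ge c\rho^{-1}\exp(-\rho^2/2).$$
The right side is at least $\epsilon$ when $C_0$ is large. The Lipschitz property of $R$ and the bound $\sigma^2\le C\sigma/\sqrt\ell$ finish the proof. ∎

## 5 ES Program

This section solves Problem 3.1. All pairs $(\sigma,\epsilon)$ are admissible.

### 5.1 From Quantiles to the LP

**Lemma 5.1.** *Let $D>0$ and $\lambda\ge R(0)-D\sigma\sqrt\ell$. Suppose that every strategy satisfies*
$$\mathrm{VaR}_{\epsilon e^{-s}}(p(x(\tau)))\le\lambda+D\sigma s/\sqrt\ell\qquad\forall s\in[0,\ell]. \tag{9}$$
*Then $p_c^*(\epsilon)\le\lambda+C\sigma/\sqrt\ell$, with $C$ depending on $D$.*

*Proof.* For $s\ge\ell$, inequality (4) bounds the left side of (9) by $R(0)+C\sigma\sqrt{\ell+s}\le\lambda+C\sigma s/\sqrt\ell$. Formula (1) then gives
$$\mathbb E(p(x(\tau))-\lambda)_+\le\epsilon\int_0^\infty\frac{C\sigma s}{\sqrt\ell}e^{-s}ds=\frac{C\epsilon\sigma}{\sqrt\ell}.$$
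Every feasible point of the LP satisfies $\langle\mathrm{id}_{\mathbb R},\nu\rangle\le\lambda+\epsilon^{-1}\langle(p-\lambda)_+,\mu_\tau\rangle$. Now apply Lemma 2.1. ∎

### 5.2 Systems with Switching

**Theorem 5.2.** *Under A1–A3,*
$$R\big(\sigma\sqrt{2\ell-\log\ell}\big)-C\eta\ \le\ P^*(\epsilon)\ \le\ p_c^*(\epsilon)\ \le\ R\big(\sigma\sqrt{2\ell+n\log\ell}\big)+C\eta. \tag{10}$$
*Consequently,*
$$p_c^*(\epsilon)-P^*(\epsilon)\le\frac{K(n+1)}{2\sqrt2}\,\frac{\sigma\log\ell}{\sqrt\ell}+C\eta, \tag{11}$$
$$p_c^*(\epsilon)\le P^*\big(\epsilon/\ell^{(n+1)/2}\big)+C\eta . \tag{12}$$

*Proof.* The first two inequalities in (10) are Theorem 4.5 and (5). For the third, fix a strategy and $s\in[0,\ell]$. Apply Theorem 4.3 with $\ell+s$ in place of $\ell$, and with $A=\{p\ge\mathrm{VaR}_{\epsilon e^{-s}}(p(x(\tau)))\}$. This gives
$$\mathrm{VaR}_{\epsilon e^{-s}}(p(x(\tau)))\le R\Big(\sigma\sqrt{2(\ell+s)+n\log(\ell+s)+C}\Big)+C\eta .$$
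Since $R$ is locally Lipschitz, (9) holds with $\lambda=R(\sigma\sqrt{2\ell+n\log\ell})+C\eta$. Lemma 5.1 completes (10), and subtracting its outer terms gives (11).

For (12), let $\ell'=\ell+\frac{n+1}2\log\ell$. Then $\sigma\sqrt{2\ell'}\le r_1$ for large $\ell_0$, and $2\ell'-\log\ell'=2\ell+n\log\ell+O(1)$. Apply Theorem 4.5 at level $e^{-\ell'}$ and compare with (10). ∎

**Remark 1.** Suppose $R(r)-R(0)\ge cr$ on $[0,r_0]$. The noise then raises the peak by an amount of order $\sigma\sqrt\ell$. Relative to this amount, the gap is $O(\log\log(1/\epsilon)/\log(1/\epsilon))$.

### 5.3 Systems without Switching

**Theorem 5.3.** *Under A1–A3 with $N=1$,*
$$p_c^*(\epsilon)\le P^*(\epsilon/\ell)+C\sigma/\sqrt\ell .$$

*Proof.* Define $q(l)=\sup_t\mathrm{VaR}_{e^{-l}}(p(x(t)))$ for the unstopped process. We prove two estimates for $l\in[\ell,4\ell]$.

*Spacing of quantiles:* We claim that
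$$q(l+1)\le q(l)+C\sigma/\sqrt l . \tag{13}$$
Fix $t$, and let $V=p(x(t))$ have Malliavin derivative $DV$. The matrix $D_sx(t)$ solves the linearization of (2), started at time $s$ from $\sigma g$. Itô's formula gives
$$\mathbb E|D_sx(t)|^{2l}\le(C\sigma)^{2l}e^{Cl+C\sigma^2l^2}.$$
Since $\sigma^2l\le C$, it follows that $(\mathbb E\|DV\|^{2l})^{1/l}\le C\sigma^2$.

Let $a$ and $a'$ be the VaRs of $V$ at levels $e^{-l}$ and $e^{-l-1}$. Put $\varphi=(V-a)_+\wedge(a'-a)$. Gross's inequality [17] states that
$$\mathbb E\big[\varphi^2\log(\varphi^2/\mathbb E\varphi^2)\big]\le2\,\mathbb E\|D\varphi\|^2 .$$
We have $\mathbb P(\varphi>0)\le e^{-l}$. By Jensen's inequality, the left side is at least $l\,\mathbb E\varphi^2\ge l(a'-a)^2e^{-l-1}$. By Hölder's inequality, the right side is at most $2\mathbb E[\|DV\|^21_{V>a}]\le C\sigma^2e^{-l}$. This proves (13).

*Reduction to a grid:* We claim that
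$$a:=\mathrm{VaR}_{e^{-l}}\Big(\max_tp(x(t))\Big)\le q(l+\log l+C)+C\sigma/\sqrt l . \tag{14}$$
Let $y$ be the response to $h=0$, and put $\bar p(t)=p(y(t))$. Let $C_2$ be $C_1$ times the Lipschitz constant of $p$. Inequality (4) shows
$$q(l)\ge R(0)-C_2\sigma\sqrt l . \tag{15}$$
We may therefore assume $a\ge R(0)-C_2\sigma\sqrt l$.

By A1 and A3, $\bar p$ is analytic on $[0,T]$. Start with a uniform grid of $\lceil l\rceil$ intervals. If $\bar p$ is not constant, add all times at which
$$\bar p(t)=R(0)-i\sigma/\sqrt l\quad\text{for an integer } i\in[0,\,2C_2l+2].$$
A nonconstant $\bar p$ has finitely many intervals of monotonicity, so the grid has at most $Cl$ points.

Let $\tau$ be the first time that $p(x)\ge a$. By (4), the event
$$\{\tau\le T,\ |x(\tau)-y(\tau)|\le C_1\sigma\sqrt l\}$$
has probability at least $e^{-l}/2$. On this event, $\bar p(\tau)\ge R(0)-2C_2\sigma\sqrt l$. The first grid point $\tau'\ge\tau$ then satisfies $\tau'-\tau\le T/l$. By the intermediate value theorem, it also satisfies $\bar p(\tau')\ge\bar p(\tau)-\sigma/\sqrt l$.

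The process $p(x)-\bar p$ has drift $O(|x-y|+\sigma^2)$ and diffusion coefficient $O(\sigma)$. Condition on the past at time $\tau$, within the event above. The mean of $|x-y|$ remains at most $C\sigma\sqrt l$. The increment of $p(x)-\bar p$ over $[\tau,\tau']$ therefore has mean absolute value at most $C\sigma/\sqrt l$. By Markov's inequality, $p(x(\tau'))\ge a-C\sigma/\sqrt l$ with conditional probability at least $1/2$.

Some grid point $t$ thus has $\mathbb P(p(x(t))\ge a-C\sigma/\sqrt l)\ge e^{-l}/(Cl)$. This proves (14).

*Conclusion:* By (13)–(15), Lemma 5.1 applies with $\lambda=q(\ell+\log\ell-1)+C\sigma/\sqrt\ell$. Corollary 4.4 bounds the exit probability by $\epsilon/\ell$, so $q(\ell+\log\ell-1)\le P^*(\epsilon/\ell)$. ∎

## 6 Tail-Bound Program

For contrast, this section shows by an elementary argument that the tail-bound program has no such accuracy. Its value $p^*_\alpha$ is the supremum, subject to (3), of the mean of $p$ under $\mu_\tau$ plus $\alpha$ standard deviations. The Cantelli choice has $1+\alpha^2=1/\epsilon$. The Vysochanskij–Petunin choice has $1+\alpha^2=4/(9\epsilon)$.

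**Theorem 6.1.** *Let $m+w$ and $m-w$ be the supremum and infimum of $p$ along the responses to $h=0$. Then*
$$\big|p_\alpha^*-m-w\sqrt{1+\alpha^2}\big|\le C\sigma\sqrt{1+\alpha^2}.$$

*Proof.* By Cauchy–Schwarz, the objective is at most $m+\sqrt{1+\alpha^2}\,\langle(p-m)^2,\mu_\tau\rangle^{1/2}$. Lemma 2.1 and (4) bound the last factor by $w+C\sigma$.

Conversely, by (4) and A3 there are two signals and times at which $p(x(t\wedge\tau_X))$ lies within $C\sigma$ of $m\pm w$ in $L^2(\mathbb P)$. Mix their solutions of (3) with weights $\frac12(1\pm(1+\alpha^2)^{-1/2})$. The two-point law on $m\pm w$ with these weights has objective $m+w\sqrt{1+\alpha^2}$. The objective is $(1+\alpha)$-Lipschitz in $L^2(\mathbb P)$, which gives the lower bound. ∎

When $w>0$ and $\sigma$ is small, the tail-bound gap is therefore of order $\epsilon^{-1/2}$, and it does not vanish with the noise.

## 7 Examples

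All examples have $X=[-2,2]^n$, $x_0=0$, $p(x)=x_1$, and modes of the form
$$dx=(\Omega-I)x\,dt+\sigma\gamma(t)\,dW,\qquad\Omega^\top=-\Omega,$$
with scalar $\gamma$. Under any signal, the unstopped linear system has law $\mathcal N(0,\sigma^2s(t)I)$, where $\dot s=-2s+\gamma^2$ and $s(0)=0$. Inputs of norm at most $r$ reach exactly the ball of radius $r\sqrt{s(t)}$.

In each example, the maximum of $s$ over signals and times is $1$. Thus $R(r)=r$ for $r<2$, A3 holds with $r_0=1$, and $K=1$. Gaussian quantile asymptotics and Corollary 4.4 give, for fixed $\theta\ge0$,
$$P^*(\epsilon/\ell^\theta)=\sigma\sqrt{2\ell+(2\theta-1)\log\ell}+O(\sigma/\sqrt\ell). \tag{16}$$

Let $\mathbb P_{\rm st}$ be the stationary law of $d\xi=-\xi\,dt+\sqrt2\,dB$. Pickands' theorem [9] gives
$$\mathbb P_{\rm st}\Big(\max_{[0,1]}\xi\ge u\Big)\sim\frac{u\,e^{-u^2/2}}{\sqrt{2\pi}}\qquad(u\to\infty). \tag{17}$$

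### 7.1 Switching

Let $T=3$, let $\mathbf e_i$ be the coordinate vectors, and allow the following modes.

| Mode | $\Omega$ | $\gamma(t)$ |
|---|---|---|
| boost | $0$ | $\sqrt2\,(1+a(1-t))$ |
| rest | $0$ | $\sqrt2$ |
| rotate, $i\in2..n$ | $\pm4n(\mathbf e_i\mathbf e_1^\top-\mathbf e_1\mathbf e_i^\top)$ | $\sqrt2$ |

Boosting on $[0,1]$ gives $s(1)=1-e^{-2}$ when $a=0$, and $s(1)=\frac52-\frac{13}2e^{-2}>1$ when $a=1$. Choose $a\in(0,1)$ so that $s(1)=1$.

Before time $1$, the boost mode has the largest $\gamma^2$, and $\gamma^2>2$. Its variance cannot reach $1$ earlier, since it would then exceed $1$ at time $1$. After time $1$, every mode has $\gamma^2\le2$. Hence $s\le1$ for every signal.

Consider the following adapted law. Boost on $[0,1]$ and observe $x(1)$. During $[1,2]$, perform $n-1$ plane rotations whose product maps the observed vector to $|x(1)|\mathbf e_1$. Each takes time at most $\pi/(4n)$. Rest at all other times.

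The noise is isotropic, so on $[2,3]$ we have $x_1=\sigma\xi$, where $\xi$ solves the scalar equation above from $\xi(1)=|x(1)|/\sigma$. The law of $\xi(1)$ has density $c\,z^{n-1}1_{z>0}$ with respect to the standard normal law. Therefore
$$\mathbb P\Big(\max_{[2,3]}\xi\ge u\Big)\ge cu^{n-1}\,\mathbb P_{\rm st}\Big(\xi(1)\ge e^{-2}u,\ \max_{[2,3]}\xi\ge u\Big)\ge cu^ne^{-u^2/2}.$$
For the last step, reverse time and apply the strong Markov property at the first visit to $[u,\infty)$. The conditional law of $\xi(1)$ is then Gaussian with mean at least $e^{-2}u$. The extra requirement costs at most a factor $2$, and (17) applies.

For $u^2=2\ell+n\log\ell-C$, this probability is at least $2\epsilon$. Stop when $x_1$ reaches $\sigma u$, or at $\tau_X\wedge T$. Corollary 4.4 and (5) give $p_c^*(\epsilon)\ge\sigma u$. Together with (10),
$$p_c^*(\epsilon)=\sigma\sqrt{2\ell+n\log\ell}+O(\sigma/\sqrt\ell).$$
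In view of (16), this one system attains both ends of (10). The constant in (11) and the exponent in (12) are optimal for every $n$.

### 7.2 One State without Switching

Let $n=N=1$. For an integer $k\ge1$, take
$$\gamma(t)=\sqrt2\,\big(1+a(1-t)^{2k-1}\big).$$
Choose $a>0$ so that $s(1)=1$, and $T>1$ so that $\gamma\ge1$ on $[1,T]$. As before $s\le1$. Moreover $s(t)\ge1-C(t-1)^{2k}$ on $[1,T]$.

For $t\ge1$, the process $x/(\sigma\sqrt s)$ is the stationary process $\xi$ run with the clock $\int_1^t\gamma^2/(2s)\ge(t-1)/2$. On $[1,1+u^{-1/k}]$ we have $\sqrt s\ge1-C/u^2$. Stationarity, a union bound over subintervals of $[0,1]$, and (17) yield
$$\mathbb P\Big(\max_tx(t)\ge\sigma(u-C/u)\Big)\ge cu^{1-1/k}e^{-u^2/2}.$$
Stopping at this level gives
$$p_c^*(\epsilon)\ge\sigma\sqrt{2\ell+(1-1/k)\log\ell}-C\sigma/\sqrt\ell .$$
By (16), this system requires $\theta\ge1-1/(2k)$. No exponent below $1$ makes Theorem 5.3 valid for all systems.

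Now take $\sigma=1/\sqrt{2\ell}$. By Corollary 4.4 and the Gaussian formula for ES, the peak ES over deterministic times is $P^*(\epsilon)+O(\sigma/\sqrt\ell)$. This is strictly below $p_c^*(\epsilon)$ for large $\ell$, which is the counterexample announced in Section 1.

### 7.3 Anticipating the Noise

Theorem 5.2 depends on the switching being adapted. To see this, take the system of Section 7.1 with $n\ge2$, and let $S$ depend on the whole path of $W$. The solution is defined pathwise, because the noise is additive and $\gamma$ will be deterministic.

Boost on $[0,1]$, rest on $[1,2]$, and divide $[2,3]$ into $J$ equal intervals $I_j$. On the first half of $I_j$, rotate in the $(1,2)$ plane in a direction $\iota_j=\pm1$. Rotate back on the second half. Then
$$x_1(3)/\sigma=\int_0^3w\cos\vartheta\,dW_1+\sum_{j=1}^J\iota_j\int_{I_j}w\sin\vartheta\,dW_2 .$$
Here $w(t)=e^{t-3}\gamma(t)$ has $\|w\|=1$. The function $\vartheta$ is a tent of height $2n/J$ on each $I_j$, and is zero elsewhere.

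The first term is Gaussian with variance at least $1-C/J^2$. Choose each $\iota_j$ to make its summand nonnegative. The sum then consists of $J$ independent half-normal variables with scales of order $J^{-3/2}$. For large $J$, it exceeds $cJ^{-1/2}$ with probability at least $1/2$, independently of the first term.

When $\sigma\sqrt\ell$ is below a small constant, the pathwise bound $\sup_t|x|\le C\sigma\sup_t|\int_0^t\gamma\,dW|$ makes the exit probability at most $\epsilon$. The $\epsilon$-VaR at time $3$ is then at least
$$P^*(\epsilon)+\sigma\big(cJ^{-1/2}-C\sqrt\ell\,J^{-2}-C\ell^{-1/2}\big).$$
Taking $J$ to be a large multiple of $\ell^{1/3}$ gives an excess of at least $c\sigma\ell^{-1/6}$. This is of larger order than (11).

## 8 Conclusion

This paper quantified the conservatism of the chance-peak programs. Up to lower-order terms, the ES LP costs a factor of $\log^{(n+1)/2}(1/\epsilon)$ in the risk level with switching, and a factor of $\log(1/\epsilon)$ without it. Neither exponent can be lowered.

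The results concern the infinite-dimensional programs with a point initial condition and a boundary that is out of reach. Open questions include the gap when the boundary is active, and whether the term $\sigma^2\sqrt{\log\ell}$ in the remainder is needed for state-dependent noise.

## Appendix A: Bounding Relaxed Measures by Strategies

We prove Lemma 2.1 by Krylov's method of shaking the coefficients [18]. Write $z=(t,x)$, fix $\delta,\Delta\in(0,1)$, and define the Euler increment
$$\Xi_j(z)=\big(\Delta,\ f_j(z)\Delta+\sigma g_j(z)W(\Delta)\big).$$
Set $U(z)=\varphi(x)$ for $t>T+\delta$. For $t\le T+\delta$, define $U$ by the finite backward recursion
$$U(z)=\max\Big\{\varphi(x),\ \max_{j,\ |z'|\le\delta}\mathbb EU\big(z+\Xi_j(z+z')\big)\Big\}.$$
The function $U$ is Borel, continuous in $x$, and bounded by $\sup|\varphi|$.

Let $v$ be the convolution of $U$ with a smooth probability density supported in $\{|z'|\le\delta\}$. Its derivatives are bounded independently of $\Delta$, and $v\ge\varphi-C\delta$. For $t\le T$, averaging the inequalities $U(z-z')\ge\mathbb EU(z-z'+\Xi_j(z))$ gives $v(z)\ge\mathbb Ev(z+\Xi_j(z))$. Taylor's formula then yields $\mathcal L_jv\le C_\delta\sqrt\Delta$.

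Testing (3) with $1$ and $t$ shows that $\mu_\tau$ has mass $1$ and that $\sum_j\mu_j$ has mass at most $T$. Testing with $v$ gives
$$\langle\varphi,\mu_\tau\rangle\le v(0,x_0)+C\delta+C_\delta T\sqrt\Delta .$$

Let $|z-(0,x_0)|\le\delta$. Then $U(z)$ is the value of a finite-horizon control and stopping problem with compact actions and continuous transitions. It has an optimal policy adapted to the increments of $W$. Use the modes of this policy in (2), and stop after the same elapsed time, capped at $T$.

The usual Euler estimate bounds the expected distance between the two stopped states by $C(\sqrt\delta+\sqrt\Delta)$. Hence
$$v(0,x_0)\le\sup_{(S,\tau)}\mathbb E\varphi(x(\tau))+C(\sqrt\delta+\sqrt\Delta).$$
Let $\Delta\to0$ and then $\delta\to0$. ∎

## Appendix B: Linearization Estimates

We prove Lemma 4.1, writing $[\,\cdot\,]_q$ for the norm of $L^q(\mathbb P)$. The first two $x$-derivatives of $b$ are bounded by $C(1+\beta|h|)$, and this function is bounded in $L^2([0,T])$.

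Suppose that $dz=(b(t,z)+d_1)\,dt+(\sigma g_S(t,z)+d_2)\,dB$ with $z(0)=x_0$. The Cauchy–Schwarz, Burkholder–Davis–Gundy and Gronwall inequalities give
$$\Big[\sup_t|z-\tilde x|\Big]_q\le C\Big[\int_0^T|d_1|\,dt+\|d_2\|\Big]_q,\qquad q=2,4. \tag{18}$$

*Part (a):* The process $z=y+\sigma Y$ has $|d_1|\le C\sigma^2(1+|h|)|Y|^2$ and $|d_2|\le C\sigma^2|Y|$. Since $[\sup_t|Y|]_4\le C$, the claim follows from (18) with $q=2$.

*Part (b):* The path $y+\sigma Y^k$ solves the response equation with input $h+\sigma k$, up to a defect of at most
$$C\sigma^2\big((1+\beta|h|)|Y^k|^2+\beta|Y^k||k|\big).$$
Since $\sup_t|Y^k|\le C\|k\|$, the integral of this defect is at most $C\sigma^2\|Y^k\|(\|Y^k\|+\beta\|k\|)$. Gronwall's inequality gives the claim.

*Part (c):* Let $D=\tilde x^s-\tilde x$ and $\delta=\sup_t|\tilde x-y|+\sup_t|D|$. Applying (18) to $z=\tilde x^s$ and to $z=y$ gives
$$\Big[\sup_t|D|\Big]_4\le C\sigma|s|,\qquad[\delta]_4\le C\sigma .$$
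The process $D'=D-\sigma sY^e$ starts at zero and satisfies $dD'=(D_xb(t,y)D'+d_1)\,dt+d_2\,dB$, where
$$|d_1|\le C\delta\big((1+|h|)|D|+\sigma|s||e|\big),\qquad|d_2|\le C\sigma|D| .$$
Variation of constants gives $[D'(t)]_2\le C\sigma^2|s|$. Finally,
$$p(\tilde x^s)-p(\tilde x)=\nabla p(y)\cdot D+O(\delta|D|),$$
and the last term has mean absolute value at most $C\sigma^2|s|$. ∎
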